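# A Two-Neighbor Proof of the Minima-Free Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Codrington and Brodley (1997) proved that a splitting rule based on any strictly convex ∩ (that is, strictly concave) impurity measure is minimized only at boundary points. We prove this in a few lines from the definition of concavity, by comparing a cut with its two neighbors. The same comparison handles impurity measures that are only convex ∩, repeated attribute values, and the purity gain ratio. For the ratio it removes the limit conditions of the original theorem.

## 1 Introduction

To split a node $t$ on an ordered attribute, a decision tree learner sorts the samples and cuts the resulting sequence into two parts, $t_L$ and $t_R$. Given an impurity measure $I$, such as Entropy, Gini or Inaccuracy, it selects the cut that minimizes

$$f=\frac{|t_L|}{|t|}I(t_L)+\frac{|t_R|}{|t|}I(t_R). \tag{1}$$

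Fayyad and Irani (1992) showed that for Entropy the best cut falls between samples of different classes, at a *boundary point*. Codrington and Brodley (1997, Theorem 4.1) extended this *minima-free property* to every strictly convex ∩ measure. Their proof has seven lemmas. It interpolates $f$ between the samples, shows that the interpolant is strictly concave along a run of one class, and treats the first and last runs separately.

The closest later work is by Elomaa and Rousu. They showed that several criteria, including the gain ratio, have optima at boundary points (1999), and narrowed the candidates to segment borders (2000). They then used Jensen's inequality to show that these borders suffice for any convex evaluation function (2002). Our account of these three papers rests on their abstracts. Concavity also underlies the results on optimal partitions of Burshtein et al. (1992), Breiman (1996), and Coppersmith, Hong and Hosking (1999).

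The shortest existing route to the full theorem that we know of is the original one, streamlined by standard convex analysis:

1. Extend $f$ to real-valued class counts.
2. Prove that the extension is concave, which is the theorem on perspective functions (Boyd & Vandenberghe, 2004, Section 3.2.6).
3. Check strictness along a run. This is not automatic, since a perspective is linear along rays.
4. Pass to a maximal run, and use the fact that a strictly concave function on an interval is minimized only at its ends.
5. Exclude the two ends of the whole sequence, which are not cuts.

The proof below replaces steps 1, 2 and 4 by one identity between integer counts, and spends one sentence on each of steps 3 and 5. The idea is to take two copies of the data, and cut one a step to the left of the given cut and the other a step to the right. If the two samples stepped over have the same class, pooling the left parts and pooling the right parts reproduces the given cut, doubled. Pooling raises impurity, so one of the two neighbors is better than the given cut.

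The ingredients are classical. That splitting never raises impurity is due to Breiman et al. (1984), and Codrington and Brodley use it for the first and last runs. The doubling step is the midpoint case of the standard link between superadditivity and concavity for homogeneous functions (Rockafellar, 1970, Theorem 4.7). Our contribution is the observation that this single discrete case yields the whole theorem.

Sections 2 and 3 give the definitions and notation, Section 4 the proofs, and Section 5 the consequences for particular splitting rules. The complete proof of the main theorem consists of Fact 1 and the proof of Theorem 4.1. No cited result is used in either.

## 2 Mathematical Preliminaries

Let $\Omega$ be the set of probability vectors on $m$ classes. An impurity measure is any function $I:\Omega\to\mathbb R$. We assume no continuity, symmetry or normalization.

**Definition 1** *$I$ is convex ∩ if, for all distinct $p,q\in\Omega$ and all $\lambda\in(0,1)$,*

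$$\lambda I(p)+(1-\lambda)I(q)\le I(\lambda p+(1-\lambda)q).$$

*It is strictly convex ∩ if this inequality is always strict.*

A collection of samples is described by its vector $u$ of class counts. Its size is $|u|=\sum_i u_i$ and, if $u\ne0$, its purity vector is $u/|u|$. Its *total impurity* is

$$W(u)=|u|\,I(u/|u|),\qquad W(0)=0.$$

In particular $W(cu)=cW(u)$ for every positive integer $c$.

**Fact 1** *(Pooling; Breiman et al., 1984) If $I$ is convex ∩, then*

$$W(u)+W(v)\le W(u+v).$$

*The inequality is strict if $I$ is strictly convex ∩ and $u,v$ are nonzero with different purity vectors.*

**Proof:** Equality holds if $u$ or $v$ is zero, or if their purity vectors agree. Otherwise take $p=u/|u|$, $q=v/|v|$ and $\lambda=|u|/|u+v|$ in Definition 1, and multiply by $|u+v|$. □

## 3 Notation

Number the samples of the node $1,\dots,N$ in order of attribute value. As in the original theorem, the node contains at least two classes, since pure nodes are not split. Attribute values are distinct until Section 4.4.

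For $0\le n\le N$, let $L_n$ be the count vector of the first $n$ samples and $R_n$ that of the others. Put

$$F(n)=W(L_n)+W(R_n).$$

The *cuts* are the positions $n=1,\dots,N-1$, and the splitting rule (1) is $f(n)=F(n)/N$.

**Definition 2** *A cut $n$ is a boundary point if samples $n$ and $n+1$ differ in class, and an interior point otherwise.*

**Definition 3** *A uniform sequence is a maximal run $a+1,\dots,b$ of samples of one class. Its ends are the positions $a$ and $b$.*

## 4 Theorems and Proofs

Section 4.1 proves the main theorem. The remaining subsections reuse its two inequalities for:

- impurity measures that are only convex ∩,
- rational splitting rules, and
- repeated attribute values.

### 4.1 Strictly Convex ∩ Impurity Measures

**Theorem 4.1** *If $I$ is strictly convex ∩, then every interior point has an adjacent cut at which $f$ is strictly smaller. In particular, every global minimum of $f$ is a boundary point.*

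**Proof:** Let samples $n$ and $n+1$ both have class $k$. A step to the left and a step to the right then change the counts in opposite ways, so

$$L_{n-1}+L_{n+1}=2L_n,\qquad R_{n-1}+R_{n+1}=2R_n. \tag{2}$$

Applying Fact 1 to both sums and adding gives

$$F(n-1)+F(n+1)<W(2L_n)+W(2R_n)=2F(n). \tag{3}$$

The inequality is strict because some sample has a class $j\ne k$: on that sample's side, the two summands in (2) have the same positive number of class $j$ samples but different sizes, hence different purity vectors.

Thus $F$ is smaller at one of $n\pm1$ than at $n$. That neighbor is neither $0$ nor $N$, since Fact 1 also gives

$$F(n)\le W(L_n+R_n)=F(0)=F(N). \tag{4}$$

□

The behavior on the first and last uniform sequences, which the original proof needs as an input, now follows as a consequence.

**Corollary 4.2** *If $I$ is strictly convex ∩, then $f$ strictly decreases across the first uniform sequence and strictly increases across the last.*

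**Proof:** Let the first uniform sequence be $1,\dots,b$, of class $k$. Since $L_1$ contains only class $k$ and $R_1$ contains another class, Fact 1 gives $F(1)-F(0)<0$. By (3), the differences $F(n)-F(n-1)$ decrease for $n=1,\dots,b$, so all are negative. Reversing the order of the samples gives the second claim. □

In particular, $0$ and $N$ would not be minima even if they were admitted as cuts.

**Remark.** Both neighbors are needed. Take four samples of classes $1,2,2,3$ and the strictly convex ∩ measure $I(p)=\sum_i w_ip_i(1-p_i)$. For $w=(1,1,11)$, the values $F(1),F(2),F(3)$ are $8,\,7,\,4/3$. For $w=(11,1,1)$ they are $4/3,\,7,\,8$. So no single cut chosen from the labels alone beats the interior point $2$ for every $I$.

### 4.2 Convex ∩ Impurity Measures

The next result recovers Theorem 4.2 of Codrington and Brodley.

**Theorem 4.3** *Let $I$ be convex ∩. If an interior point is a global minimum of $f$, then $f$ is constant on the uniform sequence containing it, ends included. Hence some global minimum is a boundary point.*

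**Proof:** Now (3) holds with $\le$, and (4) is unchanged. By (4), the least value of $F$ on the cuts is also its least value on $0,\dots,N$. By (3), if an interior point attains this value, so do both its neighbors. Repeating this step reaches both ends of the uniform sequence. The node is not pure, so at least one of these ends is a boundary point. □

### 4.3 Rational Splitting Rules

Let $\Delta(n)=F(0)-F(n)$. By (4), $\Delta\ge0$ and $\Delta(0)=\Delta(N)=0$. To compare ratios we clear the denominator, as is usual in fractional programming (Dinkelbach, 1967).

**Theorem 4.4** *Let $I$ be strictly convex ∩, and let $h:[0,N]\to[0,\infty)$ be concave and positive on $(0,N)$. Then every interior point has an adjacent cut at which $\Delta/h$ is strictly larger. In particular, every cut maximizing $\Delta/h$ is a boundary point.*

**Proof:** Let $n$ be an interior point, and put $\rho=\Delta(n)/h(n)\ge0$. By (3) and the concavity of $h$,

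$$\Delta(n-1)+\Delta(n+1)>2\Delta(n)=2\rho h(n)\ge\rho h(n-1)+\rho h(n+1).$$

So one neighbor $n'$ satisfies $\Delta(n')>\rho h(n')\ge0$. Since $\Delta(n')>0$, this neighbor is a cut, and $\Delta(n')/h(n')>\rho$. □

### 4.4 Repeated Values

When attribute values repeat, samples with equal values form a *group*, and the cuts are the positions between groups. We assume there is at least one cut. Following Fayyad and Irani (1992), a cut is a boundary point unless all samples in its two adjacent groups share one class. A uniform sequence is now a maximal run of whole groups whose samples share one class.

**Theorem 4.5** *Theorems 4.1, 4.3 and 4.4 and Corollary 4.2 hold when values are repeated.*

**Proof:** Let $n$ be an interior point. Let $a<n<b$ be the adjacent cuts, taking $0$ or $N$ where there is none. Samples $a+1,\dots,b$ share a class $k$. With $\alpha=b-n$ and $\beta=n-a$, identity (2) becomes

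$$\alpha L_a+\beta L_b=(\alpha+\beta)L_n,\qquad \alpha R_a+\beta R_b=(\alpha+\beta)R_n.$$

Fact 1 therefore gives

$$\alpha F(a)+\beta F(b)\le(\alpha+\beta)F(n). \tag{5}$$

A sample of class $j\neq k$ lies at a position at most $a$ or greater than $b$. So one of the pairs $L_a,L_b$ and $R_a,R_b$ has equal positive counts of class $j$ and unequal sizes. Hence (5) is strict when $I$ is strictly convex ∩.

The proofs of the three theorems now apply with neighbors $a,b$, weights $\alpha,\beta$, and (5) in place of (3). For Theorem 4.4, concavity supplies $\alpha h(a)+\beta h(b)\le(\alpha+\beta)h(n)$.

For the corollary, replace differences by slopes. If the first group is pure, the first slope is negative by Fact 1. The strict form of (5) says that $(F(b)-F(n))/\alpha<(F(n)-F(a))/\beta$, so the slopes decrease along the uniform sequence. □

## 5 Applications

By Theorem 4.5, everything in this section holds with or without repeated values.

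### 5.1 Entropy and Gini

If $\varphi$ is strictly concave on $[0,1]$, then $\sum_i\varphi(p_i)$ is strictly convex ∩, because distinct purity vectors differ in some coordinate. The functions $-y\log y$ (with $0\log 0=0$) and $y-y^s$ for $s>1$ qualify, being continuous on $[0,1]$ with negative second derivative on $(0,1)$. By Theorem 4.1, Entropy and the measures $1-\sum_ip_i^s$ cut only at boundary points. Gini is the case $s=2$.

### 5.2 Inaccuracy

Inaccuracy, $\min_i(1-p_i)$, is a minimum of affine functions. It is therefore convex ∩, and Theorem 4.3 applies. Adding a positive multiple of Gini, as Lubinsky (1995) does, makes it strictly convex ∩, and then Theorem 4.1 applies.

### 5.3 Purity Gain and Purity Gain Ratio

The purity gain is $f(0)-f(n)=\Delta(n)/N$. The purity gain ratio divides it by

$$h(n)=-\tfrac nN\log\tfrac nN-\left(1-\tfrac nN\right)\log\left(1-\tfrac nN\right).$$

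**Corollary 5.1** *For every strictly convex ∩ impurity measure, the purity gain and the purity gain ratio are maximized only at boundary points. This includes the information gain and the information gain ratio.*

**Proof:** Maximizing the gain is minimizing $f$, so Theorem 4.1 applies. The function $h$ is concave, nonnegative, and positive on $(0,N)$, so Theorem 4.4 applies to the ratio. □

Codrington and Brodley (1997, Theorem 5.8) reach the statement about the ratio through a criterion for twice differentiable quotients, which we neither use nor reprove. Their version assumes two limit conditions, which they check for Entropy by l'Hôpital's rule. Corollary 5.1 needs neither differentiability nor these conditions.

## 6 Conclusion

The minima-free property follows from the fact that pooling samples never lowers impurity. At an interior point, the class counts are the average of those at the two neighboring positions. For a strictly convex ∩ measure, one of those neighbors is therefore a strictly better cut. The same comparison gives the monotonicity on the first and last uniform sequences, the weaker property of convex ∩ measures, and the results for gain ratios and repeated values.
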